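# A short proof of the limit theorems for estimators of ergodic stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganguly (2024) gave consistency and central limit theorems for drift and diffusion estimators of a multidimensional ergodic diffusion observed at high frequency, under a weak Lyapunov condition and Hölder-type conditions on the coefficients. We give a short proof of these results. A moment bound that is uniform in time reduces each discretization error to an estimate over one sampling interval, and a single proposition on martingale sums then handles both estimators. The step-size condition stated for the drift central limit theorem is correct for Lipschitz drifts. For every smaller Hölder exponent we show that it is insufficient, and we prove the theorem with the best possible power of the step size.

## 1. Introduction

A stochastic differential equation (SDE) used as a model has to be calibrated from finitely many observations. The error of an estimator then comes both from the finite length of the record and from the gaps in it. This paper gives a simple way to control the two errors when the coefficients are rough.

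Let $X$ be an $\mathbb R^d$-valued solution of
$$X(t)=x_0+\int_0^t b(\mu,X(s))\,ds+\int_0^t\sigma(\varsigma,X(s))\,dW(s),\tag{1.1}$$
where $W$ is a Brownian motion and $\theta=(\mu,\varsigma)$ lies in a subset $\mathbb M\times\mathbb S$ of a Euclidean space. The process is observed at the times $t_i=ih$, $0\le i\le n$, where $h\to0$ and $T=nh\to\infty$.

Estimation from a continuous record is treated by Kutoyants [12]. For discrete data, the standard method splits an estimating function into its conditional mean and a martingale. It was developed by Florens-Zmirou [5], Yoshida [19], Genon-Catalot and Jacod [8] and Kessler [10], and Sørensen [16] gives a general version. Nguyen [13] has recently treated the exact likelihood. The theories in [13, 16] require several derivatives of the coefficients in the state variable, and they assume that moments are bounded uniformly in time.

Ganguly [6] works under much weaker hypotheses. The coefficients satisfy Hölder-type conditions and may grow like any power of a Lyapunov function $V$. The drift likelihood may contain any consistent estimator of $\varsigma$, however slowly it converges. The main results are consistency and a central limit theorem (CLT) for the drift estimator [6, Theorems 3.3 and 3.5] and for the diffusion estimator [6, Theorems 3.6 and 3.7]. The proof, which is the only one we know in this generality, rescales time and passes through sixteen supporting results. These cover limits of random occupation measures, tightness of random fields jointly in time and parameter, and refined estimates of Riemann sums.

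Our aim is to obtain all four theorems from three short lemmas and one proposition. Three observations make this possible.

1. One application of Itô's formula gives $\sup_t\mathbb EV(X(t))^p<\infty$, where [6] bounds only time averages. Every discretization estimate can then be made on a single interval $[t_i,t_{i+1}]$.
2. The random fields involved are finite sums, so their moduli of continuity are finite from the outset. One covering step bounds the modulus by a fraction of itself plus a constant. No tightness criterion, Sobolev embedding or weak convergence in a function space is needed.
3. After normalization, the drift and diffusion residuals satisfy the same three estimates. Both CLTs are therefore cases of one statement, Proposition 4.4.

One statement in [6] needs a correction. The drift CLT is stated there under $Th\to0$, but its proof uses $Th^{\alpha_b}\to0$, where $\alpha_b$ is the Hölder exponent of $b$ in $x$. We prove it under the second condition, which is the stated one when $\alpha_b=1$. For every $\alpha_b<1$ the stated version is false, and no exponent larger than $\alpha_b$ suffices (Proposition 3.3). The other three theorems are proved as stated, with some hypotheses removed.

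Several ingredients have a history. The decomposition in Proposition 4.4 is the classical one described above, and our residuals are Hölder analogues of the approximate martingale estimating functions of [16]. The maximal inequality in observation 2 is a form of Kolmogorov's criterion, with the usual chaining replaced by one absorption step. The passage from convergence of the loss to consistency follows Wald and Cramér. Uniform moment bounds under weak drift conditions appear in [7, 11, 14, 18], and time-dependent Lyapunov functions are familiar from subgeometric ergodicity [3]. Weierstrass-type drifts, which we use in the counterexample, give lower bounds for strong approximation in [4].

*Outline:* Section 2 defines the estimators and lists the assumptions. The theorems are stated in Section 3. Section 4 proves the four auxiliary results, and Section 5 deduces the theorems. Appendix A contains the counterexample, on which nothing else depends.

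*Notations:* • $|\cdot|$ is the Euclidean norm, $\|\cdot\|_p$ the $L^p(\mathbb P)$ norm, and $B(z,r)$ a closed ball. • $X_i=X(t_i)$ and $\Delta_iX=X_{i+1}-X_i$. Sums over $i$ run from $0$ to $n-1$. • $\mathbb E_i$ is conditional expectation given $\mathcal F_{t_i}$. • $\pi_n(g)=n^{-1}\sum_ig(X_i)$ and $\pi(g)=\int g\,d\pi$. • $\operatorname{vec}$ stacks the columns of a matrix. • $\Rightarrow$ is convergence in distribution. • Limits are taken along any sequence of pairs $(n,h)$ with $1\ge h\to0$ and $T\to\infty$. Constants may change from line to line but never depend on $(n,h)$. • In the notation of [6], $T=\varepsilon^{-1}$, $h=\tilde\Delta(\varepsilon)$ and $n=\Delta(\varepsilon)^{-1}$.

## 2. Mathematical Framework

Fix the true parameter $\theta_0=(\mu_0,\varsigma_0)$ and write $\mathbb P=\mathbb P_{\theta_0}$. A parameter omitted from the notation takes its true value. As in [6], $a=\sigma\sigma^\top$ is positive definite, and $X$ is ergodic with a unique stationary distribution $\pi$. Its generator is denoted by $\mathcal L$.

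### 2.1. Estimation of the drift parameter

Given an estimator $\hat\varsigma$ and a deterministic continuous penalty $\gamma_n$, the penalized negative approximate log-likelihood is
$$L_n(\mu)=-\frac1T\sum_i b(\mu,X_i)^\top a^{-1}(\hat\varsigma,X_i)\Big(\Delta_iX-\frac h2\,b(\mu,X_i)\Big)+\gamma_n(\mu).\tag{2.1}$$
A minimizer of $L_n$ over $\mathbb M$ is called an approximate maximum likelihood estimator.

### 2.2. Estimation of the diffusion parameter

Here $\varsigma$ is a positive definite $d\times d$ matrix, and $a_0,\sigma_0$ are known functions with positive definite values. Two forms are considered.

- *Form 1:* $\sigma(\varsigma,x)=(a_0(x)\varsigma)^{1/2}$ or $(\varsigma a_0(x))^{1/2}$. Put $A=I\otimes a_0$ or $A=a_0\otimes I$, respectively.
- *Form 2:* $\sigma(\varsigma,x)=\sigma_0(x)\kappa$ with $\kappa\kappa^\top=\varsigma$. Put $A=\sigma_0\otimes\sigma_0$.

In each case $A(x)$ is positive definite and $\operatorname{vec}a(\varsigma,x)=A(x)\operatorname{vec}\varsigma$. The estimators [6, (2.10) and (2.11)] are both given by
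$$\operatorname{vec}\hat\varsigma=\pi_n(A)^{-1}\operatorname{vec}\Big(\frac1T\sum_i\Delta_iX\,\Delta_iX^\top\Big).\tag{2.2}$$
The results on the drift do not require either form.

### 2.3. Assumptions

**Condition 2.1.** There is a $C^2$ function $V:\mathbb R^d\to[1,\infty)$ such that, as $|x|\to\infty$,
$$\limsup\mathcal LV(x)<0\qquad\text{and}\qquad\nabla V^\top a\,\nabla V=o(V|\mathcal LV|).$$

We write $F\lesssim G$ if $F\le C(V(x)+V(y))^q\,G$ for some $C,q\ge0$ and all $x,y\in\mathbb R^d$, taking $y=x$ when $y$ does not occur. Such bounds are required to be uniform over each compact set of parameters. The constants $C,q$, and the exponent $\nu\in(0,1]$ below, may depend on that set.

**Condition 2.2.** For exponents $\alpha_\sigma,\alpha_b,\alpha_a\in(0,1]$:

- (a) $|b(\mu,x)|+|\sigma(\varsigma,x)|\lesssim1$ and $|\sigma(\varsigma,x)-\sigma(\varsigma,y)|\lesssim|x-y|^{\alpha_\sigma}$;
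- (b) $|b(\mu,x)-b(\mu,y)|\lesssim|x-y|^{\alpha_b}$;
- (c) $|a^{-1}(\varsigma,x)|\lesssim1$ and $|a^{-1}(\varsigma,x)-a^{-1}(\varsigma',x)|\lesssim|\varsigma-\varsigma'|^\nu$;
- (d) $|b(\mu,x)-b(\mu',x)|\lesssim|\mu-\mu'|^\nu$;
- (e) $|D_\mu b(\mu,x)|\lesssim1$ and $|D_\mu b(\mu,x)-D_\mu b(\mu',x)|\lesssim|\mu-\mu'|^\nu$;
- (f) $|\nabla V(x)|+|D_xa(x)|\lesssim1$ and $|D_xa(x)-D_xa(y)|\lesssim|x-y|^{\alpha_a}$.

**Condition 2.3.** $\hat\varsigma\to\varsigma_0$ in probability. The set $\mathbb S$ is open, or it is closed and $\hat\varsigma$ takes values in it.

Conditions 2.1 and 2.2(a) are in force throughout. The others are assumed only where named.

**Remark 2.4.** These conditions are taken from [6]. We do not need its Condition 2.1(iv), its bound on $D^2V$, convexity of $\mathbb M$, or assumption (C) of its Theorem 3.5. We make explicit two requirements on which the proofs in [6] also rely: Hölder exponents are positive, and the matrix $\Sigma$ below is invertible.

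## 3. Limit theorems for estimators

### 3.1. Consistency and CLT of drift estimator

Put $\delta(\mu,x)=b(\mu,x)-b(\mu_0,x)$ and
$$\bar L(\mu)=\tfrac12\,\pi\big(\delta(\mu,\cdot)^\top a^{-1}\delta(\mu,\cdot)\big),\qquad\Sigma=\pi\big(D_\mu b^\top a^{-1}D_\mu b\big).$$

**Theorem 3.1 (Consistency).** *Assume Conditions 2.2(b), (c), (d) and 2.3. Suppose that $\mu_0$ is the only minimizer of $\bar L$ and that $\gamma_n\to0$ uniformly on compact sets. Let $\hat\mu$ minimize $L_n$ over $\mathbb M$, and suppose that one of the following holds:*

1. *$\mathbb M$ is closed and the family of estimators $\hat\mu$ is tight;*
2. *$\mathbb M$ is open and, whenever $\hat\varsigma\in\mathbb S$, the function $L_n$ is differentiable and $\nabla L_n=0$ has a unique solution.*

*Then $\hat\mu\to\mu_0$ in probability.*

**Theorem 3.2 (CLT).** *Assume Conditions 2.2(b), (c), (e) and 2.3. Suppose that $\mathbb M$ is open, $\Sigma$ is invertible, and $\sqrt T\,\nabla\gamma_n\to0$ uniformly on compact sets. Then any consistent solution $\hat\mu$ of $\nabla L_n(\hat\mu)=0$ satisfies*
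$$\sqrt T(\hat\mu-\mu_0)=G_n+O_{\mathbb P}\big(\sqrt{Th^{\alpha_b}}\big),\qquad G_n\Rightarrow\mathcal N(0,\Sigma^{-1}).$$
*In particular, $\sqrt T(\hat\mu-\mu_0)\Rightarrow\mathcal N(0,\Sigma^{-1})$ if $Th^{\alpha_b}\to0$.*

The condition $Th^{\alpha_b}\to0$ is the hypothesis of [6, Corollary 4.5(iii)], which is invoked in the proof of [6, Theorem 3.5]. The case $\tau=1$ of the next result shows that it cannot be replaced by $Th\to0$.

**Proposition 3.3.** *Let $0<\alpha<\tau\le1$. There are a scalar model with $\alpha_b=\alpha$, a starting point, and a sampling scheme with $T\to\infty$ and $Th^\tau\to0$, for which all hypotheses of [6, Theorem 3.5] hold but $\sqrt T(\hat\mu-\mu_0)\to-\infty$ in probability.*

### 3.2. Consistency and CLT of diffusion estimator

Let $\sigma$ have Form 1 or Form 2, and define $\hat\varsigma$ by (2.2). Let $Q(x)$ be the $d^2\times d^2$ matrix with entries
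$$Q_{jk,lm}=a_{jl}a_{km}+a_{jm}a_{kl}.$$
This is the covariance of $\operatorname{vec}(NN^\top)$ when $N\sim\mathcal N(0,a(x))$.

**Theorem 3.4 (Consistency).** *$\hat\varsigma\to\varsigma_0$ in probability.*

**Theorem 3.5 (CLT).** *Assume Conditions 2.2(b), (f) and $Th^{\alpha_b\wedge\alpha_a}\to0$. Then*
$$\sqrt n\,\operatorname{vec}(\hat\varsigma-\varsigma_0)\Rightarrow\pi(A)^{-1}\,\mathcal N(0,\pi(Q)).$$

This is the limit in [6, Theorem 3.7]. Indeed, if $\operatorname{vec}\zeta\sim\mathcal N(0,\frac12\pi(a\otimes a))$, then $\operatorname{vec}(\zeta+\zeta^\top)\sim\mathcal N(0,\pi(Q))$.

## 4. Auxiliary Results

Besides Itô's formula, we use three textbook facts.

**(F1) Burkholder's inequalities**, combined with Minkowski's ([9, Chapter 2], [15, Chapter IV]). For $p\ge2$, martingale differences $d_i$ and a progressively measurable $H$,
$$\Big\|\sum_id_i\Big\|_p^2\le C_p\sum_i\|d_i\|_p^2,\qquad\Big\|\int_s^tH\,dW\Big\|_p^2\le C_p\int_s^t\|H(u)\|_p^2\,du.$$

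**(F2) The martingale CLT** ([9, Corollary 3.1] and the remarks following it). Suppose an array of martingale differences satisfies $\sum_i\mathbb E|d_i|^4\to0$ and $\sum_i\mathbb E_i[d_id_i^\top]\to\Gamma$ in probability, with $\Gamma$ constant. Then $\sum_id_i\Rightarrow\mathcal N(0,\Gamma)$.

**(F3) The ergodic theorem.** For continuous $g\in L^1(\pi)$, $T^{-1}\int_0^Tg(X(s))\,ds\to\pi(g)$ almost surely.

The starting point does not matter in (F3). To see this, let $u(x)$ be the probability of convergence from $x$. Birkhoff's theorem gives $u=1$ $\pi$-a.e., and the Markov property gives $u(x)=\mathbb E_xu(X(1))$. A nonexplosive diffusion with continuous positive definite $a$ and locally bounded $b$ is strong Feller and reaches every nonempty open set with positive probability [2, 17]. So $u$ is continuous, $\pi$ has full support, and $u\equiv1$.

### 4.1. Moments and one-step estimates

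**Lemma 4.1.** *For every $p\ge1$, $\sup_{t\ge0}\mathbb EV(X(t))^p<\infty$ and $\pi(V^p)<\infty$.*

*Proof.* We may assume $p\ge3$. By Condition 2.1 there are $c>0$ and a ball outside which
$$\mathcal LV\le-c,\qquad\tfrac12(p+2)^2\,\nabla V^\top a\nabla V\le V|\mathcal LV|.$$
For $r\ge0$ and $v\ge1$ put
$$F(r,v)=\frac{v^{p+2}}{(v+r)^2},\qquad w=\frac Fv,\qquad\lambda=\frac v{v+r}\in(0,1].$$
Differentiation gives
$$-F_r=2\lambda w\le2w,\qquad F_v=(p+2-2\lambda)w\ge pw,$$
$$F_{vv}=\big((p+2)(p+1)-4(p+2)\lambda+6\lambda^2\big)\frac wv\le(p+2)^2\frac wv.$$

Fix $t$. By Itô's formula, the process $F(c(t-s),V(X(s)))$, $0\le s\le t$, has drift
$$-cF_r+F_v\,\mathcal LV+\tfrac12F_{vv}\,\nabla V^\top a\nabla V.$$
When $X(s)$ is outside the ball, this is at most $w(2c-p|\mathcal LV|+|\mathcal LV|)\le0$. Inside the ball it is at most $Cw\le C(1+c(t-s))^{-2}$. Since $F\ge0$, $F(0,v)=v^p$ and $F(r,v)\le v^p$, localization and Fatou's lemma yield
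$$\mathbb EV(X(t))^p\le V(x_0)^p+C\int_0^\infty\frac{du}{(1+cu)^2}.$$
For the second assertion, apply (F3) to $V^p\wedge R$, take expectations, and let $R\to\infty$. ∎

Write $Z=\mathcal O(r)$ if $\|Z\|_p\le C_pr$ for every $p<\infty$, uniformly in $n,h,i$ and $s\in[t_i,t_{i+1}]$. These bounds multiply by Hölder's inequality and are preserved by $\mathbb E_i$. Integration over $[t_i,s]$ gains a factor $h$ for a Lebesgue integral and, by (F1), a factor $h^{1/2}$ for an Itô integral. Lemma 4.1 says that $V(X(s))=\mathcal O(1)$, so along the path the weights hidden in $\lesssim$ are $\mathcal O(1)$.

Put $Y(s)=X(s)-X_i$ for $s\in[t_i,t_{i+1}]$. From (1.1),
$$Y(s)=\mathcal O(h^{1/2}),\qquad\mathbb E_iY(s)=\mathcal O(h).\tag{4.1}$$
Hence $\sigma(X(s))-\sigma(X_i)=\mathcal O(h^{\alpha_\sigma/2})$, and a second use of (1.1) gives
$$Y(s)=\sigma(X_i)\big(W(s)-W(t_i)\big)+\mathcal O(h^{(1+\alpha_\sigma)/2}).\tag{4.2}$$

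Let $N_i=h^{-1/2}\sigma(X_i)(W(t_{i+1})-W(t_i))$. Given $\mathcal F_{t_i}$, it has law $\mathcal N(0,a(X_i))$. By (4.2), the drift and diffusion residuals satisfy
$$\begin{aligned}\xi_i^{(1)}&:=h^{-1/2}\big(\Delta_iX-hb(X_i)\big)=N_i+\mathcal O(h^{\alpha_\sigma/2}),\\ \xi_i^{(2)}&:=\operatorname{vec}\big(h^{-1}\Delta_iX\,\Delta_iX^\top-a(X_i)\big)=\operatorname{vec}\big(N_iN_i^\top-a(X_i)\big)+\mathcal O(h^{\alpha_\sigma/2}).\end{aligned}\tag{4.3}$$

Say that an array of $\mathcal F_{t_{i+1}}$-measurable vectors $\xi_i$ has **type $(\Gamma,\alpha)$**, where $\Gamma$ is a matrix function and $0<\alpha\le1$, if
$$\xi_i=\mathcal O(1),\qquad\mathbb E_i[\xi_i\xi_i^\top]=\Gamma(X_i)+\mathcal O(h^{\alpha_\sigma/2}),\qquad\mathbb E_i\xi_i=\mathcal O(h^{(1+\alpha)/2}).\tag{4.4}$$

**Lemma 4.2.** *Under Condition 2.2(b), $\xi^{(1)}$ has type $(a,\alpha_b)$. Under Conditions 2.2(b), (f), $\xi^{(2)}$ has type $(Q,\alpha_b\wedge\alpha_a)$.*

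*Proof.* For both arrays, the first two bounds in (4.4) follow from (4.3). By (4.1),
$$\mathbb E_i\xi_i^{(1)}=h^{-1/2}\int_{t_i}^{t_{i+1}}\mathbb E_i\big[b(X(s))-b(X_i)\big]\,ds=\mathcal O(h^{(1+\alpha_b)/2}).$$

For $\xi^{(2)}$ we need Taylor's formula in the form
$$|a(y)-a(x)-D_xa(x)(y-x)|\lesssim|y-x|^{1+\alpha_a}.\tag{4.5}$$
Along a ray from $x$, the slope of $V$ is at most $C(2V(x))^q$ until $V$ reaches $2V(x)$. Thus $V\le2V(x)$ on $B(x,r)$, where $r=cV(x)^{-q}\le1$ and $c>0$ is a small constant. For $y$ in this ball, (4.5) follows by integrating $D_xa$ along the segment. For $y$ outside it, the left side is $\lesssim1+|y-x|\le2(|y-x|/r)^{1+\alpha_a}$, which again gives (4.5).

Itô's formula for $YY^\top$ gives
$$\mathbb E_i\xi_i^{(2)}=\frac1h\operatorname{vec}\int_{t_i}^{t_{i+1}}\mathbb E_i\big[a(X(s))-a(X_i)+Y(s)b(X(s))^\top+b(X(s))Y(s)^\top\big]\,ds.$$
Put $\alpha=\alpha_b\wedge\alpha_a$. By (4.1), (4.5) and Condition 2.2(b), the expression in brackets equals
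$$D_xa(X_i)Y(s)+Y(s)b(X_i)^\top+b(X_i)Y(s)^\top+\mathcal O(h^{(1+\alpha)/2}).$$
The first three terms are linear in $Y(s)$, with $\mathcal F_{t_i}$-measurable coefficients that are $\mathcal O(1)$. By (4.1) their conditional mean is $\mathcal O(h)$, and $h\le h^{(1+\alpha)/2}$. ∎

### 4.2. Sums depending on a parameter

Let $K\subset\mathbb R^k$ be a compact set of parameters containing $\theta_0$. Call a matrix function $f$ on $K\times\mathbb R^d$ **regular** if, for some $\nu\in(0,1]$,
$$|f(\theta,x)|\lesssim1,\qquad|f(\theta,x)-f(\theta',y)|\lesssim|\theta-\theta'|^\nu+|x-y|^\nu.$$
The first bound allows $\nu$ to be decreased in the second. Hence sums and products of regular functions are regular. In particular, $a(\varsigma_0,\cdot)$ and $Q$ are regular. We write $f_\theta=f(\theta,\cdot)$.

**Lemma 4.3.** *If $f$ is regular, then $\theta\mapsto\pi(f_\theta)$ is continuous and $\sup_{\theta\in K}|\pi_n(f_\theta)-\pi(f_\theta)|\to0$ in probability.*

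*Proof.* By (4.1),
$$\pi_n(f_\theta)=\frac1T\int_0^Tf_\theta(X(s))\,ds+\mathcal O(h^{\nu/2}),$$
so (F3) gives convergence for each $\theta$. The maps $\theta\mapsto\pi_n(f_\theta)$ and $\theta\mapsto\pi(f_\theta)$ are $\nu$-Hölder, with constants $C\pi_n(V^q)=\mathcal O(1)$ and $C\pi(V^q)<\infty$. The supremum over $K$ therefore exceeds the maximum over a finite $r$-net by at most $\mathcal O(r^\nu)$. Pass to the limit, and then let $r\to0$. ∎

**Proposition 4.4.** *Let $f$ and $\Gamma$ be regular, let $\xi$ have type $(\Gamma,\alpha)$, and put*
$$S_n(\theta)=n^{-1/2}\sum_if(\theta,X_i)\,\xi_i.$$

1. *$\sup_K|S_n|=O_{\mathbb P}(1+\sqrt{Th^\alpha})$.*
2. *If $\hat\theta\to\theta_0$ in probability and $\mathbb P(\hat\theta\in K)\to1$, then*
$$S_n(\hat\theta)=G_n+O_{\mathbb P}(\sqrt{Th^\alpha}),\qquad G_n\Rightarrow\mathcal N\big(0,\pi(f_{\theta_0}\Gamma f_{\theta_0}^\top)\big).$$

*Proof.* Put $\bar\xi_i=\xi_i-\mathbb E_i\xi_i$ and $M_n(\theta)=n^{-1/2}\sum_if(\theta,X_i)\bar\xi_i$.

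*The bias.* By (4.4),
$$\sup_K|S_n-M_n|\le Cn^{-1/2}\sum_iV(X_i)^q\,|\mathbb E_i\xi_i|=\mathcal O\big(\sqrt{nh^{1+\alpha}}\big)=\mathcal O\big(\sqrt{Th^\alpha}\big).\tag{4.6}$$

*The martingale at $\theta_0$.* The fourth moments of the summands of $M_n(\theta_0)$ add up to $O(1/n)$. Their conditional covariances add up to $\pi_n(f_{\theta_0}\Gamma f_{\theta_0}^\top)+\mathcal O(h^{\alpha_\sigma/2})$. Lemma 4.3 and (F2) give
$$M_n(\theta_0)\Rightarrow\mathcal N\big(0,\pi(f_{\theta_0}\Gamma f_{\theta_0}^\top)\big).\tag{4.7}$$

*Dependence on $\theta$.* Fix $p\ge2$ so large that $5^{k/p}2^{-\nu}<1$. By (F1),
$$\|M_n(\theta)-M_n(\theta')\|_p\le C|\theta-\theta'|^\nu.\tag{4.8}$$
Define
$$\omega(\theta,r)=\sup_{\theta'\in K\cap B(\theta,r)}|M_n(\theta')-M_n(\theta)|,\qquad\Lambda_n=\sup_{\theta\in K,\ r>0}r^{-\nu}\|\omega(\theta,r)\|_p.$$
The number $\Lambda_n$ is finite, because $\omega(\theta,r)\le Cr^\nu n^{-1/2}\sum_iV(X_i)^q|\bar\xi_i|$.

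Choose a maximal family of points $\theta_j\in K\cap B(\theta,r)$ with mutual distances greater than $r/2$. By comparison of volumes it has at most $5^k$ members. By maximality the balls $B(\theta_j,r/2)$ cover $K\cap B(\theta,r)$. Therefore
$$\omega(\theta,r)\le\max_j\big(\omega(\theta_j,r/2)+|M_n(\theta_j)-M_n(\theta)|\big).$$
Bounding the $p$th power of the maximum by the sum of the $p$th powers and using (4.8), we get
$$\Lambda_n\le5^{k/p}\big(2^{-\nu}\Lambda_n+C\big).$$
By the choice of $p$, the term in $\Lambda_n$ on the right can be absorbed on the left. Thus, uniformly in $(n,h)$,
$$\|\omega(\theta_0,r)\|_p\le Cr^\nu.\tag{4.9}$$

Part 1 follows from (4.6), (4.7) and (4.9) with $r>\operatorname{diam}K$. For part 2, (4.9) gives
$$\limsup\mathbb P\big(|M_n(\hat\theta)-M_n(\theta_0)|>\epsilon\big)\le(Cr^\nu/\epsilon)^p$$
for all $\epsilon,r>0$. So $G_n=M_n(\hat\theta)$ has the limit in (4.7), and (4.6) finishes the proof. ∎

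## 5. Proofs of consistency and central limit theorem

Under Condition 2.3, the set $\mathbb S_0=\mathbb S\cap B(\varsigma_0,r_0)$ is compact for small $r_0>0$, and it contains $\hat\varsigma$ with probability tending to one. In the first two proofs we work on this event. Under Condition 2.2(c), $a^{-1}$ is regular for $\varsigma\in\mathbb S_0$, because for each such $\varsigma$
$$a^{-1}(\varsigma,x)-a^{-1}(\varsigma,y)=a^{-1}(\varsigma,x)\big(a(\varsigma,y)-a(\varsigma,x)\big)a^{-1}(\varsigma,y).$$

**Proof of Theorem 3.1.** Let $\mathbb M_0\subset\mathbb M$ be a compact set containing $\mu_0$, and take $K=\mathbb M_0\times\mathbb S_0$. The functions $f(\theta,x)=\delta(\mu,x)^\top a^{-1}(\varsigma,x)$ and $g=f\delta$ are regular. Form $S_n$ from $f$ and $\xi^{(1)}$. Substituting $\Delta_iX=hb(\mu_0,X_i)+\sqrt h\,\xi_i^{(1)}$ in (2.1) gives
$$L_n(\mu)-L_n(\mu_0)=\tfrac12\pi_n(g_{(\mu,\hat\varsigma)})-T^{-1/2}S_n(\mu,\hat\varsigma)+\gamma_n(\mu)-\gamma_n(\mu_0).$$
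By Lemma 4.2 and Proposition 4.4, the term containing $S_n$ is $O_{\mathbb P}(T^{-1/2}+h^{\alpha_b/2})$, uniformly in $\mu$. By Lemma 4.3 and consistency of $\hat\varsigma$, the right side therefore converges to $\bar L(\mu)$ in probability, uniformly on $\mathbb M_0$. The function $\bar L$ is continuous on $\mathbb M_0$ and positive away from $\mu_0$. Hence, for each $r>0$, with probability tending to one,
$$L_n(\mu)>L_n(\mu_0)\quad\text{for all }\mu\in\mathbb M_0\text{ with }|\mu-\mu_0|\ge r.\tag{5.1}$$

In case 1, take $\mathbb M_0=\mathbb M\cap B(\mu_0,R)$. Then (5.1) gives
$$\limsup\mathbb P(|\hat\mu-\mu_0|\ge r)\le\limsup\mathbb P(|\hat\mu-\mu_0|>R),$$
and the right side tends to zero as $R\to\infty$ by tightness.

In case 2, take $r$ small and $\mathbb M_0=B(\mu_0,r)\subset\mathbb M$. On the event (5.1), the minimum of $L_n$ over this ball is attained at an interior point, which is a critical point. The only critical point is $\hat\mu$, so $|\hat\mu-\mu_0|<r$. ∎

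**Proof of Theorem 3.2.** Choose $r>0$ with $B(\mu_0,2r)\subset\mathbb M$, and take $K=B(\mu_0,r)\times\mathbb S_0$. Then $\hat\theta=(\hat\mu,\hat\varsigma)$ lies in $K$ with probability tending to one.

We first check that $D_\mu b$ is regular. By Condition 2.2(e), a difference quotient of $b$ in $\mu$ with step $t\le r$ approximates the corresponding partial derivative with error $\lesssim t^\nu$. Condition 2.2(b) then gives
$$|D_\mu b(\mu,x)-D_\mu b(\mu,y)|\lesssim t^\nu+t^{-1}|x-y|^{\alpha_b}.$$
For $0<|x-y|\le1$ take $t=r|x-y|^{\alpha_b/2}$. For $|x-y|>1$ use $|D_\mu b|\lesssim1$.

It follows that
$$f(\theta,x)=D_\mu b(\mu,x)^\top a^{-1}(\varsigma,x),\qquad g(\theta,x)=f(\theta,x)\int_0^1D_\mu b\big(\mu_0+u(\mu-\mu_0),x\big)\,du$$
are regular. They satisfy $f\delta=g\cdot(\mu-\mu_0)$ and $\pi(g_{\theta_0})=\pi(f_{\theta_0}af_{\theta_0}^\top)=\Sigma$.

The equation $\nabla L_n(\hat\mu)=0$ reads
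$$\frac1T\sum_if(\hat\theta,X_i)\big(\Delta_iX-hb(\hat\mu,X_i)\big)=\nabla\gamma_n(\hat\mu).$$
With $S_n$ formed from $f$ and $\xi^{(1)}$, this is
$$\pi_n(g_{\hat\theta})\,\sqrt T(\hat\mu-\mu_0)=S_n(\hat\theta)-\sqrt T\,\nabla\gamma_n(\hat\mu).$$
The penalty term tends to zero in probability. By Lemma 4.3, $\pi_n(g_{\hat\theta})\to\Sigma$ in probability. By Lemma 4.2 and Proposition 4.4, $S_n(\hat\theta)$ is the sum of a term converging in law to $\mathcal N(0,\Sigma)$ and a term that is $O_{\mathbb P}(\sqrt{Th^{\alpha_b}})$. Since $\Sigma$ is invertible, Slutsky's lemma gives the result. ∎

**Proof of Theorems 3.4 and 3.5.** In Form 1, $a_0$ equals $a(\varsigma_0,\cdot)$ multiplied on one side by $\varsigma_0^{-1}$. In Form 2, $\sigma_0=\sigma(\varsigma_0,\cdot)\kappa^\top\varsigma_0^{-1}$. So $A$ is regular, and by Lemma 4.3, $\pi_n(A)$ converges in probability to the positive definite matrix $\pi(A)$. By (2.2),
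$$\operatorname{vec}(\hat\varsigma-\varsigma_0)=\pi_n(A)^{-1}\,\frac1n\sum_i\xi_i^{(2)}.$$

The terms $N_iN_i^\top-a(X_i)$ in (4.3) are martingale differences and are $\mathcal O(1)$. Hence $n^{-1}\sum_i\xi_i^{(2)}=\mathcal O(n^{-1/2}+h^{\alpha_\sigma/2})$, which proves Theorem 3.4.

Under the hypotheses of Theorem 3.5, Lemma 4.2 and Proposition 4.4 with $f=I$ give $n^{-1/2}\sum_i\xi_i^{(2)}\Rightarrow\mathcal N(0,\pi(Q))$. This proves Theorem 3.5. ∎

## Appendix A

**Proof of Proposition 3.3.** The idea is to make the drift $b$ and the weight $D_\mu b/a$ oscillate together on the scale $\sqrt h$.

*The model.* Choose $\beta\in(0,\alpha]$ and $\rho$ with $\alpha+\beta<\rho<\tau$. Let $\lambda_k=2^{k^2}$, and use the sampling scheme
$$h=\lambda_k^{-2},\qquad n=\lceil h^{-1-\rho}\rceil,\qquad k\to\infty.$$
Then $Th^\tau\to0$ and $Th^{\alpha+\beta}\to\infty$.

For $r\in\{\alpha,\beta\}$ let $w_r(x)=\sum_{j\ge1}\lambda_j^{-r}\cos(\lambda_jx)$. This function is bounded, and it is $r$-Hölder because $\sum_{m\ge1}2^{-mr}\min(2,2^mt)\le Ct^r$. Fix a smooth $\chi\not\equiv0$ supported in $[2,3]$, so small that $|\chi w_r|\le1$ for both values of $r$. Put
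$$B_r(x)=-x+\chi(x)w_r(x),\qquad a_0=B_\alpha/B_\beta\ \text{ on }[2,3],\qquad a_0=1\ \text{ elsewhere}.$$
Then $a_0$ is $\beta$-Hölder, $\frac14\le a_0\le4$, and $B_\alpha=a_0B_\beta$ on $\mathbb R$. Consider
$$b(\mu,x)=\mu B_\alpha(x),\qquad\sigma(\varsigma,x)=\sqrt{\varsigma a_0(x)},\qquad\mathbb M=\mathbb S=(0,\infty),\qquad\gamma_n=0.$$

With $V=1+x^2$ we have $\mathcal L_\theta V=-2\mu x^2+\varsigma$ outside $[2,3]$. The function $V$ is convex with $|V'|+|V''|\le3V$, and $b$ and $a^{-1}$ are linear in $\mu$ and $\varsigma^{-1}$, respectively. So the conditions that [6, Theorem 3.5] places on the model hold for every $\theta$, with $\alpha_b=\alpha$ and $\alpha_\sigma=\beta$.

Take $\hat\varsigma$ from (2.2), which is consistent by Theorem 3.4. It cancels from the likelihood equation, whose solution is given by
$$\sqrt T(\hat\mu-\mu_0)=\frac{S_n}{\pi_n(B_\alpha B_\beta)},\qquad S_n=n^{-1/2}\sum_iB_\beta(X_i)\,\xi_i^{(1)}.\tag{A.1}$$
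Since $B_\alpha B_\beta>0$ away from $0$, we have $\Sigma>0$. Lemma 4.3 and Proposition 4.4 show that $\hat\mu$ is consistent for every $\theta_0$ and $x_0$.

*Reduction to a mean.* Let $\theta_0=(1,1)$, and for now start $X$ from $\pi$. This scalar diffusion is reversible. Its stationary density is proportional to $a_0(x)^{-1}\exp(2\int_0^xB_\beta)$, and so lies between two positive multiples of $e^{-x^2}$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}_\pi(g)\le C\pi(a_0g'^2)$. Equivalently [1, Sections 4.1–4.2], the transition semigroup satisfies
$$\operatorname{Var}_\pi(P_tg)\le e^{-2ct}\operatorname{Var}_\pi(g)$$
for some $c>0$ and all $g\in L^2(\pi)$.

The martingale part of $S_n$ is bounded in $L^2$. The remaining part is $\sqrt T\,\pi_n(g_h)$, where
$$g_h=B_\beta\int_0^1(P_{uh}B_\alpha-B_\alpha)\,du.$$
The functions $g_h$ are bounded in $L^2(\pi)$, so $\operatorname{Var}\pi_n(g_h)\le Cn^{-1}\sum_{j\ge0}e^{-cjh}\le C/T$. Hence
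$$S_n=\sqrt T\,\pi(g_h)+O_{\mathbb P}(1).\tag{A.2}$$

*The size of the mean.* By reversibility,
$$\pi(g_h)=-\frac12\int_0^1\mathbb E\Big[\big(B_\alpha(X(uh))-B_\alpha(X(0))\big)\big(B_\beta(X(uh))-B_\beta(X(0))\big)\Big]du.\tag{A.3}$$
Uniformly in $x$ and $z$, as $k\to\infty$,
$$\lambda_k^r\big(B_r(x+z/\lambda_k)-B_r(x)\big)=\chi(x)\big(\cos(\lambda_kx+z)-\cos(\lambda_kx)\big)+o(1)(1+|z|).\tag{A.4}$$
Indeed, the terms $j<k$ of $w_r$ contribute at most $C|z|\sum_{j<k}(\lambda_j/\lambda_k)^{1-r}$, and the terms $j>k$ at most $C\sum_{j>k}(\lambda_k/\lambda_j)^r$. The linear part of $B_r$ and the variation of $\chi$ contribute at most $C|z|\lambda_k^{r-1}$.

Apply (A.4) with $x=X(0)$ and $z=h^{-1/2}(X(uh)-X(0))$. Estimate (4.2) also holds for the stationary process, and gives
$$z=\sqrt{a_0(X(0))}\;h^{-1/2}W(uh)+\mathcal O(h^{\beta/2}).$$
So (A.3) becomes
$$h^{-(\alpha+\beta)/2}\,\pi(g_h)=-\frac12\int\chi(x)^2\,\Psi(\lambda_kx,a_0(x))\,\pi(dx)+o(1),$$
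where
$$\Psi(\phi,v)=\int_0^1\mathbb E\big(\cos(\phi+\sqrt v\,W(u))-\cos\phi\big)^2\,du.$$
The function $\Psi$ is continuous, positive and periodic in $\phi$. It is therefore bounded away from zero on $\mathbb R\times[\frac14,4]$. Thus $\pi(g_h)\le-c'h^{(\alpha+\beta)/2}$ for some $c'>0$ and all large $k$.

*Conclusion.* Since $Th^{\alpha+\beta}\to\infty$, (A.2) gives $S_n\to-\infty$ in probability. The denominator in (A.1) is positive and bounded in $L^1$, so $\sqrt T(\hat\mu-\mu_0)\to-\infty$ in probability for the stationary process. Along a subsequence of the sampling scheme the divergence is almost sure. Conditioning on $X(0)$ shows that it then holds for $\pi$-almost every deterministic starting point $x_0$. ∎
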